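# THE ERROR IN THE SQUARE-ROOT RULE FOR TWO-STAGE, TWO-ARMED BANDIT PROBLEMS

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications.* Primary 62C10; secondary 62L05, 11J70.

*Key words and phrases.* Decision theory, two-armed bandit, patient horizon, optimal sample size, continued fractions, random lattices.

## ABSTRACT

Suppose that $N$ patients are to be treated in two stages with two treatments whose responses are dichotomous. Cheng, Su and Berry found the dominant term, of order $N^{1/2}$, of the Bayes optimal first stage. We study the error of that approximation for smooth priors and show that it is arithmetic in nature.

When one arm has known success rate $\lambda$, we find the exact order of the maximal error for every $\lambda$. It is bounded if and only if $\lambda$ is rational, and it is $N^{1/8+o(1)}$ for almost every $\lambda$. For most $\lambda$ the exact optimum solves a closest-point problem in a planar lattice, and the error has a limit law.

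When both arms are unknown, the limiting allocation ratio takes the place of $\lambda$. We characterize bounded error for rational ratios and give best possible bounds for irrational ratios of each Diophantine type. Even for exchangeable arms, the two optimal sample sizes can differ by a multiple of $N^{1/8}$.

## 1. INTRODUCTION

A clinical trial affects both the patients who take part in it and those who are later treated according to its result. Anscombe (1963) and Colton (1963) proposed choosing its size to maximize the expected number of successes among all $N$ of these patients. The trial is then the first stage of a two-stage bandit problem. In the second stage every remaining patient receives the arm with the larger posterior mean.

Canner (1970), Berry and Pearson (1985) and Cheng (1996) studied this problem for Bernoulli arms with success rates $\theta_1,\theta_2$ and prior $\pi$. Cheng, Su and Berry (manuscript; see also 2003), hereafter CSB, found the dominant term of the optimal design for general priors. If $\theta_2=\lambda$ is known and $\pi(\lambda)>0$, the optimal first stage $n^*$ satisfies

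$$n^*\sim n_0=\Big[\frac{\lambda(1-\lambda)\pi(\lambda)N}{2E(\lambda-\theta_1)^+}\Big]^{1/2}.$$

They gave similar formulas for densities vanishing at $\lambda$ and for two unknown arms. Their theorems give no rate for the error $n^*-n_0$. That error is the subject of this article.

There is related work in several fields. Stallard et al. (2017) extended the first-order result to exponential families. Hardwick and Stout (2002) computed optimal few-stage designs for moderate $N$. Perchet et al. (2016) and Gao et al. (2019) obtained frequentist regret rates for batched bandits.

The closest work on higher-order terms concerns acceptance sampling, which leads to the same regret function as one known arm. There the square-root law goes back to Guthrie and Johns (1959). Hald (1967, 1968) carried the expansion further and, treating the integer variables as continuous, approximated the optimal size by a linear function of $N^{1/2}$. For positive densities, the smooth part of our Lemma 2.2 is an expansion of his kind.

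Lattice oscillations in binomial problems are also familiar (Brown, Cai and DasGupta, 2002). We show that here they move the optimum by an unbounded amount. For irrational $\lambda$, no linear function of $N^{1/2}$ stays within a bounded distance of $n^*$.

Section 2 treats one known arm. Let $q_j$ be the denominators of the convergents of an irrational $\lambda$. Theorem 2.1 states that

$$\max_{N:\,n_0\le M}|n^*-n_0|\asymp q_j+\frac{M}{q_j^2q_{j+1}},\qquad q_{j-1}q_j\le\sqrt M<q_jq_{j+1}.$$

It also gives the optimal expected number of successes to within $o(1)$, where formula (2.22) of CSB leaves an error $O(N^{1/4})$. Theorem 2.2 identifies $n^*$ exactly for most $\lambda$ and gives the limit law of the error. Its use of random affine lattices follows Marklof (2000) and Elkies and McMullen (2004).

Section 3 treats two unknown arms, which may be dependent. Theorems 3.1 and 3.2 deal with rational and irrational allocation ratios. For example, with independent Beta(3,1) priors, one of the balanced cases tabulated by CSB,

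$$|n_1^*-n_2^*|\sim(14/15)^{1/4}N^{1/8}.$$

Throughout, $\{t\}$ is the fractional part of $t$ and $\|t\|$ is its distance to the nearest integer. The positive constants $C,c_0$ may depend on the prior and on $\lambda$, and may change from line to line. We write $f\asymp g$ when $c_0g\le f\le Cg$. The results apply to every choice of optimal design.

## 2. ONE ARM KNOWN: THE EXACT ORDER OF THE ERROR

Let $\theta_2=\lambda\in(0,1)$ and write $\theta$ for $\theta_1$. The known arm gives no information, so the first stage consists of $n$ patients on arm 1, with $S_n$ successes. Maximizing the expected number of successes is equivalent to minimizing the regret

$$R(n)=an+(N-n)\rho(n),$$

where $a=E(\lambda-\theta)^+$ and $\rho(n)=E(\theta\vee\lambda)-E[E(\theta|S_n)\vee\lambda]$. The function $\rho$ is nonincreasing. We make the following assumption.

**(A)** Near $\lambda$ the prior has density $|\theta-\lambda|^v\pi_0(\theta)$, where $v\ge0$, $\pi_0$ is of class $C^4$, and $\pi_0(\lambda)>0$. Elsewhere the prior is arbitrary.

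Put $\sigma^2=\lambda(1-\lambda)$, $b=1-2\lambda$ and $\gamma=1+v/2$. With $Z$ standard normal, define

$$A=\frac{\pi_0(\lambda)\sigma^{2\gamma}E|Z|^{2\gamma}}{2\gamma},\qquad n_0=\Big(\frac{\gamma AN}{a}\Big)^{1/(\gamma+1)}.$$

This $n_0$ is the dominant term in Theorem 2.1 of CSB. Also define

$$\alpha=-\frac{(2v+3)b}{6}-\sigma^2\frac{\pi_0'(\lambda)}{\pi_0(\lambda)},\qquad d(n)=\|(n+1)\lambda+\alpha\|,\qquad T^2=\frac{2n_0}{(\gamma+1)\sigma^2}.$$

Lemmas 2.1 through 2.3 show that the optimum nearly minimizes

$$Q(n)=(n-n_0)^2+T^2d(n)^2. \tag{2.1}$$

For $0\le k\le n+1$, let $\rho(n,k)$ be the regret per second-stage patient when arm 1 is chosen exactly if $S_n\ge k$. Let $\Psi(x)$ be the integral of $|\theta-\lambda|$ with respect to the prior over the interval between $\lambda$ and $x$.

**LEMMA 2.1.** *The sequence $\rho(n,\cdot)$ is first nonincreasing and then nondecreasing, and its minimum is $\rho(n)$. For $1\le k\le n$, we have $\rho(n,k)=E\Psi(X)$ with $X\sim\mathrm{Beta}(k,n+1-k)$.*

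PROOF. We have $\rho(n,k+1)-\rho(n,k)=P(S_n=k)[E(\theta|S_n=k)-\lambda]$, and the posterior mean is nondecreasing in $k$. This gives the first assertion. For the second, use $P_\theta(S_n\ge k)=P(X\le\theta)$ and Fubini's theorem. □

**LEMMA 2.2.** *Under (A) there is a constant $A'$ such that, with $m=n+1$,*

$$\rho(n)=\frac{A}{m^\gamma}\Big[1+\frac{\gamma d(n)^2/\sigma^2+A'}{m}+O(m^{-2})\Big]. \tag{2.2}$$

PROOF. Write $k=m\lambda+s$ and let $s$ range over a bounded set. The variable $\eta=\operatorname{logit}X-\operatorname{logit}\lambda$ has density proportional to $e^{s\eta-mK(\eta)}$, where

$$K(\eta)=\log(1-\lambda+\lambda e^\eta)-\lambda\eta,\qquad X-\lambda=K'(\eta).$$

The function $K$ is strictly convex with minimum $K(0)=0$. Hence the complement of any neighborhood of $0$ contributes an exponentially small amount.

Near $0$ define $z$ by $K(\eta)=\sigma^2z^2/2$, with $z$ and $\eta$ of the same sign. This substitution is analytic, and

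$$\eta=z-bz^2/6+O(z^3),\qquad X-\lambda=\sigma^2z\,[1+bz/3+O(z^2)].$$

Therefore $J(z)=e^{s\eta}\,d\eta/dz=1+J_1z+J_2z^2+\cdots$, where

$$J_1=s-b/3,\qquad J_2=(s^2-bs)/2+\text{const}.$$

For $x$ near $\lambda$,

$$\Psi(x)=|x-\lambda|^{2\gamma}\int_0^1t^{2\gamma-1}\pi_0(\lambda+t(x-\lambda))\,dt.$$

So $\Psi(X)=|z|^{2\gamma}\psi(z)$ with $\psi$ of class $C^4$, and

$$\psi(0)=\frac{\pi_0(\lambda)\sigma^{4\gamma}}{2\gamma},\qquad \frac{\psi'(0)}{\psi(0)}=2\gamma\Big[\frac b3+\frac{\sigma^2\pi_0'(\lambda)}{(2\gamma+1)\pi_0(\lambda)}\Big].$$

Up to exponentially small terms,

$$\rho(n,k)=E[|z|^{2\gamma}\psi(z)J(z)]\big/E[J(z)], \tag{2.3}$$

where now $z$ is normal with mean $0$ and variance $1/(m\sigma^2)$, and both integrals are restricted to a symmetric neighborhood of $0$.

Expand $\psi J$ and $J$ to third order, with remainders $O(z^4)$. The odd terms integrate to zero, and $E|z|^{2\gamma+2}=(2\gamma+1)E|z|^{2\gamma}/(m\sigma^2)$. Thus

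$$\rho(n,k)=\frac A{m^\gamma}\Big[1+\frac{2\gamma J_2+(2\gamma+1)[J_1\psi'(0)+\psi''(0)/2]/\psi(0)}{m\sigma^2}+O(m^{-2})\Big].$$

The numerator of the middle term equals $\gamma(s-\alpha)^2+\sigma^2A'$ for a constant $A'$.

For large $m$, the values of $\rho(n,k)$ with $2\le|s-\alpha|\le3$ exceed those with $|s-\alpha|\le1/2$. By Lemma 2.1 the minimum over all $k$ is attained with $|s-\alpha|\le3$. Finally, $\min_k|s-\alpha|=d(n)$. □

**LEMMA 2.3.** *Assume (A), and put $R_0=a(1+1/\gamma)n_0-An_0^{1-\gamma}+a(A'/\gamma-1)$. Uniformly for $n-n_0=O(\sqrt{n_0})$,*

$$R(n)=R_0+\frac{a(\gamma+1)}{2n_0}\big[Q(n)+O(1+|n-n_0|)\big]. \tag{2.4}$$

*Moreover $n^*-n_0=O(\sqrt{n_0})$, and for every integer $n$,*

$$Q(n^*)\le Q(n)+C(1+|n^*-n_0|+|n-n_0|). \tag{2.5}$$

PROOF. Let $f(t)=t+t^{-\gamma}/\gamma$. For $m=n+1\asymp n_0$, Lemma 2.2 gives

$$R(n)=an_0f\Big(\frac m{n_0}\Big)-a-Am^{1-\gamma}+a\Big(\frac{n_0}{m}\Big)^{\gamma+1}\Big[\frac{d(n)^2}{\sigma^2}+\frac{A'}\gamma\Big]+O(n_0^{-1}). \tag{2.6}$$

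In particular $R(n^*)=O(n_0)$. Hence $n^*=O(n_0)$ and $\rho(n^*)=O(n_0^{-\gamma})$. By (2.2) and monotonicity, $\rho(n)\ge c_0(n+1)^{-\gamma}$ for all $n$, so $n^*\asymp n_0$.

The function $f$ is strictly convex, with $f'(1)=0$ and $f''(1)=\gamma+1$. All terms of (2.6) after the first are bounded. It follows that $n^*-n_0=O(\sqrt{n_0})$. Taylor expansion of (2.6) gives (2.4), because the cubic remainder is $O((1+|n-n_0|)/n_0)$ in that range.

For $|n-n_0|\le C_1\sqrt{n_0}$, inequality (2.5) follows from (2.4) and $R(n^*)\le R(n)$. If $C_1$ is large, every other $n$ has $Q(n)\ge C_1^2n_0\ge Q(n^*)$. □

For irrational $\lambda$, let $p_j/q_j$ be its convergents and put $\delta_j=q_j\lambda-p_j$. We use two standard facts (Hardy and Wright, 1979, Chapters X and XI). First,

$$1/(2q_{j+1})<|\delta_j|<1/q_{j+1}.$$

Second, of any two consecutive convergents at least one has $q_j|\delta_j|<1/2$. The main theorem of this section can now be proved.

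**THEOREM 2.1.** *Assume (A).*

*(i) If $\lambda$ is rational, then $n^*=n_0+O(1)$.*

*(ii) If $\lambda$ is irrational, then as $M\to\infty$,*

$$\max_{N:\,n_0\le M}|n^*-n_0|\asymp q_j+\frac M{q_j^2q_{j+1}}, \tag{2.7}$$

*where $j$ is defined by $q_{j-1}q_j\le\sqrt M<q_jq_{j+1}$.*

*(iii) In both cases $R(n^*)=R_0+a\sigma^{-2}\inf_nd(n)^2+o(1)$. The infimum is zero when $\lambda$ is irrational.*

PROOF. Write $u=n^*-n_0$. If $\lambda=p/q$, apply (2.5) to an $n\equiv n^*\pmod q$ with $|n-n_0|\le q$. Since $d(n)=d(n^*)$, we get $u^2\le q^2+C(1+|u|+q)$. This proves (i).

For every $\lambda$ and $\epsilon>0$, the set of $n$ with $d(n)\le\inf d+\epsilon$ has bounded gaps. Together with Lemma 2.3 this proves (iii).

For (ii), choose $s\equiv(n^*+1)\lambda+\alpha\pmod1$ with $|s|=d(n^*)$. Let $p/q$ be any convergent and $\delta=q\lambda-p$. Since $d(n^*\pm q)\le|s\pm\delta|$, applying (2.5) to $n^*\pm q$ gives

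$$2|qu+T^2s\delta|\le q^2+T^2\delta^2+C(|u|+q). \tag{2.8}$$

Denote the left and right sides of (2.7) by $D(M)$ and $\Theta(M)$.

*Upper bound.* Take $q=q_j$, where $j$ corresponds to $M=n_0$. Then $T|\delta|\le Cq$. Among any $q$ consecutive integers there is an $n$ with $d(n)\le1/(2q)+|\delta|\le2/q$. Using such an $n$ near $n_0$ in (2.5), we obtain

$$u^2+T^2s^2\le q^2+4T^2/q^2+C(1+|u|+q).$$

Hence $T|s|\le C(q+T/q)$.

Since $q\to\infty$ with $N$, the term $C|u|$ in (2.8) is eventually at most $q|u|$. Therefore

$$|u|\le C\Big(q+\frac{T^2|s\delta|}{q}\Big)\le C\Big(q+\frac{T^2|\delta|}{q^2}\Big)\le C\Theta(n_0).$$

On the interval with index $j$, the function $\Theta$ increases and lies between $q_j$ and $2q_{j+1}$. So $\Theta(M')\le2\Theta(M)$ for $M'\le M$, and $D(M)\le C\Theta(M)$.

*Lower bound.* We first show that there is a constant $L\ge4$ such that, for large $M$ and any convergent,

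$$q|\delta|\le\tfrac12\ \text{ and }\ \frac{M|\delta|}{q^2}\ge Lq\quad\Longrightarrow\quad D(M)\ge c_0\min\Big\{\frac1{|\delta|},\frac{M|\delta|}{q^2}\Big\}. \tag{2.9}$$

The increments of $n_0$ as a function of $N$ tend to zero, and $M|\delta|\ge4$. So there is an $N$ with $n_0\in[M/2,M]$ and $\|(n_0+1)\delta+q\alpha\|\ge0.45$. Since $qs\equiv(n^*+1)\delta+q\alpha\pmod 1$, this $N$ has $0.45\le|u\delta|+q|s|$. Bounding $|s|$ by (2.8) gives

$$0.45\le|u\delta|+\frac{q|\delta|}2+\frac{Cq^2(|u|+q)}{M|\delta|}\le\frac14+\frac CL+|u|\Big(|\delta|+\frac{Cq^2}{M|\delta|}\Big).$$

Taking $L\ge10C$ proves (2.9).

Now let $j$ correspond to $M$, and let $i$ be the largest index with $q_i\le q_j/(2L)$. If $q_i|\delta_i|>1/2$, then $q_{i+1}<2q_i$, and we replace $i$ by $i-1$. In either case

$$i<j,\qquad q_i|\delta_i|\le\tfrac12,\qquad q_i\le q_j/(2L),\qquad q_{i+1}\ge q_j/(4L).$$

Also

$$\frac{M|\delta_i|}{q_i^2}\ge\frac{q_{j-1}^2q_j^2}{2q_{i+1}q_i^2}\ge\frac{q_j}2\ge Lq_i.$$

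So (2.9) yields $D(M)\ge c_0q_j$.

This suffices unless $M/(q_j^2q_{j+1})\ge2Lq_j$. In that case $q_{j+1}>2Lq_j$, because $M<q_j^2q_{j+1}^2$. Then (2.9) applies to $q_j$ itself and gives $D(M)\ge c_0M/(q_j^2q_{j+1})$. □

Recall that the irrationality exponent of $\lambda$ is $\mu=1+\limsup(\log q_{j+1}/\log q_j)$. It equals 2 for almost every $\lambda$.

**COROLLARY 2.1.** *Assume (A) with $v=0$, and let $\lambda$ be irrational. Then $n^*-n_0=o(N^{1/4})$, and*

$$\limsup_{N\to\infty}\frac{\log(1+|n^*-n_0|)}{\log N}=\frac14\Big(1-\frac1\mu\Big).$$

*Furthermore, $\limsup|n^*-n_0|/N^{1/8}$ is positive. It is finite if and only if $\lambda$ has bounded partial quotients.*

PROOF. Here $n_0\asymp N^{1/2}$. The first assertion follows from $\Theta(M)\le2\sqrt M/q_{j-1}$.

Put $M_j=(q_jq_{j+1})^2$ and let $0<t<1$. On $[M_{j-1},M_j)$,

$$\frac{\Theta(M)}{M^t}\le\frac{q_j}{M_{j-1}^t}+\frac{q_{j+1}}{M_j^t},$$

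while $\Theta(M_j)\ge q_{j+1}$. So $\limsup|n^*-n_0|/n_0^t$ lies between constant multiples of $\limsup q_{j+1}/(q_jq_{j+1})^{2t}$. This gives the exponent. For $t=1/4$ the last ratio is $(q_{j+1}/q_j)^{1/2}$, which gives the remaining assertions. □

The exponent $1/4$ is thus the best that holds for all $\lambda$, even for the uniform prior. It needs no more smoothness than CSB assume.

**PROPOSITION 2.1.** *If $\pi_0$ in (A) is only Lipschitz, then $n^*=n_0+O(\sqrt{n_0})$.*

PROOF. Formula (2.3) still holds, with $\psi$ Lipschitz. Extend $\psi$ to a Lipschitz function on the line, and put $r(m)=E[|z|^{2\gamma}(\psi(z)-\psi(0))]$. Then $r(m)=O(m^{-\gamma-1/2})$. Differentiating the normal density in $m$ gives $r'(m)=O(m^{-\gamma-3/2})$.

Expanding $J$ alone in (2.3), we find

$$\rho(n,k)=Am^{-\gamma}+r(m)+Am^{-\gamma-1}\big[\gamma s^2/\sigma^2+O(1+|s|)+o(1)\big].$$

The $O$ constant is independent of $s$, and the $o(1)$ is uniform for bounded $s$. By Lemma 2.1 the minimizing $s$ is bounded, so $\rho(n)=Am^{-\gamma}+r(m)+O(m^{-\gamma-1})$.

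As in Lemma 2.3, $n^*\asymp n_0$. Comparing $n^*$ with $\lceil n_0\rceil$ now gives $u^2/n_0\le C(|u|n_0^{-1/2}+1)$ for $u=n^*-n_0$. □

We next describe the optimum for a typical $\lambda$. Let $\mathcal X$ be the space of planar lattices of covolume one, with its $SL_2(\mathbb R)$-invariant probability measure. A *random affine lattice* is obtained by drawing $\mathcal G$ from this measure and translating it by a uniform point of $\mathbb R^2/\mathcal G$. Its point closest to the origin is almost surely unique. Let $\xi$ be the first coordinate of that point. Put

$$g(t,\lambda)=\begin{pmatrix}t^{-1/2}&0\\0&t^{1/2}\end{pmatrix}\begin{pmatrix}1&0\\-\lambda&1\end{pmatrix}.$$

We use the equidistribution of expanding horocycles (Sarnak, 1981; in this form, Marklof and Strömbergsson, 2010, Section 5). It states that if $\lambda$ has a probability density, then the law of $g(t,\lambda)\mathbb Z^2$ converges weakly to the invariant measure on $\mathcal X$ as $t\to\infty$.

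**THEOREM 2.2.** *Let the prior have a positive $C^4$ density on $(0,1)$. Let the known rate $\lambda$ be drawn from any probability density on $(0,1)$. With probability tending to one, the optimal $n^*$ is unique and equals the integer minimizing (2.1). Moreover,*

$$\frac{n^*-n_0}{[n_0/(\lambda(1-\lambda))]^{1/4}}\longrightarrow\xi\quad\text{in distribution.}$$

PROOF. We may assume that $\lambda$ lies in a compact subinterval of $(0,1)$. The quantities $n_0/N^{1/2}$, $T/N^{1/4}$ and $\alpha$ are $C^1$ functions of $\lambda$ that do not depend on $N$. The denominator in the theorem is $T^{1/2}$. Put

$$g_\lambda=g(T,\lambda),\qquad z_\lambda=(n_0,(n_0+1)\lambda+\alpha),\qquad\mathcal L_\lambda=g_\lambda(\mathbb Z^2-z_\lambda).$$

The points of $\mathcal L_\lambda$ are

$$\big(T^{-1/2}(n-n_0),\ T^{1/2}(k-(n+1)\lambda-\alpha)\big),\qquad n,k\in\mathbb Z.$$

For a given $n$, their least squared norm is $Q(n)/T$. We show that $\mathcal L_\lambda$ converges in law to a random affine lattice.

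First, $g_\lambda\mathbb Z^2$ is asymptotically distributed according to the invariant measure. To see this, approximate $T/N^{1/4}$ uniformly by step functions of $\lambda$ and apply the quoted result on each step.

Next let $F$ be a continuous function of compact support on the space of affine lattices. Let $\lambda'=\lambda+N^{-1/2}U$, with $U$ uniform on $[0,1]$ and independent of $\lambda$. The laws of $\lambda$ and $\lambda'$ differ by $o(1)$ in total variation. Direct calculation gives, uniformly,

$$g_{\lambda'}g_\lambda^{-1}\to I,\qquad g_\lambda(z_{\lambda'}-z_\lambda)=(0,U\ell_N)+o(1),$$

where $\ell_N=n_0(T/N)^{1/2}\asymp N^{1/8}$. Let $F_\ell(\mathcal L)$ be the average of $F(\mathcal L-(0,y))$ over $0\le y\le\ell$. Uniform continuity gives

$$EF(\mathcal L_\lambda)=EF(\mathcal L_{\lambda'})+o(1)=EF_{\ell_N}(\mathcal L_\lambda)+o(1).$$

For $\mathcal G\in\mathcal X$, let $\bar F(\mathcal G)$ be the average of $F$ over all translates of $\mathcal G$. Let $e_\ell(\mathcal G)$ be the supremum of $|F_\ell-\bar F(\mathcal G)|$ over those translates. Both functions are bounded and continuous. By Weyl's theorem, $e_\ell(\mathcal G)\to0$ as $\ell\to\infty$ if $\mathcal G$ has no nonzero vertical vector. This holds for almost every $\mathcal G$.

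Cutting a segment into pieces of length $\ell$ shows that $e_{\ell_N}\le e_\ell+C\ell/\ell_N$. Letting $N\to\infty$ and then $\ell\to\infty$, we conclude that $EF(\mathcal L_\lambda)\to\int_{\mathcal X}\bar F$. This is the required convergence.

Consequently the closest point of $\mathcal L_\lambda$ converges in law. So does the gap between the two smallest norms, and its limit is almost surely positive.

Since $|n-n_0|\le\sqrt{Q(n)}$, inequality (2.5) implies

$$\sqrt{Q(n^*)}\le\min_n\sqrt{Q(n)}+C(\lambda),$$

with $C(\lambda)$ finite and independent of $N$. Thus the lattice point belonging to any optimal $n^*$ has norm within $C(\lambda)T^{-1/2}$ of the minimum. With probability tending to one it is the closest point. □

## 3. BOTH ARMS UNKNOWN: THE ALLOCATION RATIO

Now assign $n_i$ first-stage patients to arm $i$. The regret is

$$R(n_1,n_2)=a_1n_1+a_2n_2+(N-n_1-n_2)\rho(n_1,n_2),$$

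where $a_i=E(\theta_1\vee\theta_2-\theta_i)$ and $\rho$ is the regret per second-stage patient under the Bayes choice of arm. We make the following assumption.

**(B)** On some band $|\theta_1-\theta_2|\le\delta$ in the closed unit square, the prior has density $\pi=b_1(\theta_1)b_2(\theta_2)\pi_0(\theta_1,\theta_2)$. Here $b_i$ is a $\mathrm{Beta}(\alpha_i,\beta_i)$ density with positive integer parameters, and $\pi_0$ is a $C^\infty$ function on the plane that is positive on the band. Elsewhere the prior is arbitrary.

This covers all densities that are smooth and positive on the closed square, and all independent beta priors with integer parameters. Put

$$w(x)=\pi(x,x),\qquad c=\int_0^1x(1-x)w(x)\,dx,$$

$$n_i^0=\Big(\frac{cN}{2a_i}\Big)^{1/2},\qquad\kappa=\frac{n_2^0}{n_1^0}=\Big(\frac{a_1}{a_2}\Big)^{1/2}.$$

Theorem 3.1 of CSB states that $n_i^*\sim n_i^0$. Write $u_i=n_i-n_i^0$, $|u|=|u_1|+|u_2|$ and $m_i=n_i+\alpha_i+\beta_i$. A star marks the value at an optimal design. Define

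$$B(t)=\{t\}^2-\{t\}+\tfrac16,\qquad\varphi(x)=x(1-x)\,[(\kappa\partial_1-\partial_2)\log\pi_0](x,x),$$

$$\Lambda=\frac1{m_1}\sum_{k=1}^{m_1-1}w\Big(\frac k{m_1}\Big)B\Big(\frac{km_2}{m_1}+\varphi\Big(\frac k{m_1}\Big)\Big).$$

Lemmas 3.1 and 3.2 show that $\Lambda$ plays the part of $d(n)^2$. Lemmas 3.3 and 3.4 estimate it.

**LEMMA 3.1.** *Assume (B), and put $\epsilon_i=1/m_i$. There is a quadratic form $P$ such that, uniformly as $n_1\asymp n_2\to\infty$,*

$$\rho=\frac c2(\epsilon_1+\epsilon_2)+P(\epsilon_1,\epsilon_2)+\frac{\epsilon_2^2}2\Lambda+O\Big(\epsilon_1^3+\epsilon_1^2\Big|\frac{m_2}{m_1}-\kappa\Big|\Big).$$

PROOF. The quantity $\rho$ is the minimum over selection rules of

$$\int|\theta_1-\theta_2|\,P_\theta(\text{the worse arm is selected})\,d\pi.$$

Modify any rule so that it follows the sample proportions whenever they differ by more than $\delta/2$. By Hoeffding's inequality, this increases its risk by at most an exponentially small amount. The modified rule also has exponentially small risk off the band. We may therefore replace the prior by a finite measure of the form in (B) on the whole square, with $\pi_0$ positive everywhere. We keep the original value of $\kappa$.

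Under a $\mathrm{Beta}(\alpha_i,\beta_i)$ prior, the posterior of arm $i$ is $\mathrm{Beta}(k,m_i-k)$ with probability

$$\binom{k-1}{\alpha_i-1}\binom{m_i-k-1}{\beta_i-1}\Big/\binom{m_i-1}{\alpha_i+\beta_i-1}=\epsilon_iW_i(k\epsilon_i,\epsilon_i),\qquad1\le k<m_i.$$

Here $W_i(x,\epsilon)$ is a polynomial in $x$, is smooth in $\epsilon$ near $0$, and satisfies $W_i(x,0)=b_i(x)$. Let $g(x,y)=(x-y)\pi_0(x,y)$. Then

$$\rho=\int(\theta_1-\theta_2)^+d\pi-\epsilon_1\epsilon_2\sum_{k,l}W_1(k\epsilon_1,\epsilon_1)W_2(l\epsilon_2,\epsilon_2)\,[Eg(X_1,X_2)]^+, \tag{3.1}$$

where $X_1\sim\mathrm{Beta}(k,m_1-k)$ and $X_2\sim\mathrm{Beta}(l,m_2-l)$ are independent.

Integration by parts shows that the central moments of $\mathrm{Beta}(mx,m(1-x))$ satisfy

$$\mu_{r+1}=\frac r{m+r}\big[x(1-x)\mu_{r-1}+(1-2x)\mu_r\big].$$

They are therefore smooth in $(x,1/m)$, and for $r\ge1$ they vanish at $x=0$ and $x=1$. Also $\mu_3,\mu_4=O(m^{-2})$ and $\mu_5,\mu_6=O(m^{-3})$.

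Replace $g$ by its Taylor polynomial of degree five at $(x,y)=(k\epsilon_1,l\epsilon_2)$. This changes (3.1) by $O(\epsilon_1^3)$. It replaces $Eg$ by a smooth function of $(x,y,\epsilon_1,\epsilon_2)$,

$$G=g+\tfrac12\epsilon_1x(1-x)g_{xx}+\tfrac12\epsilon_2y(1-y)g_{yy}+O(\epsilon_1^2),$$

which vanishes at $(x,y)=(0,0)$ and $(1,1)$.

By the implicit function theorem, $G>0$ exactly when $y<Y(x,\epsilon_1,\epsilon_2)$. The function $Y$ is smooth, increases from $0$ to $1$ with $x$, and satisfies

$$Y=x+x(1-x)[(\epsilon_1\partial_1-\epsilon_2\partial_2)\log\pi_0](x,x)+O(\epsilon_1^2). \tag{3.2}$$

Put $F=W_1W_2G$. Then $F(x,Y)=0$ and $F_y(x,Y)=-w(x)+O(\epsilon_1)$. The Euler–Maclaurin formula gives, uniformly in $x$,

$$\epsilon_2\sum_{0<l\epsilon_2\le Y}F(x,l\epsilon_2)=H(x,\epsilon_1,\epsilon_2)+\frac{\epsilon_2^2}2B(m_2Y)F_y(x,Y)+O(\epsilon_1^3),$$

where

$$H=\int_0^YF\,dy-\frac{\epsilon_2}2F(x,0)-\frac{\epsilon_2^2}{12}F_y(x,0).$$

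Now sum over $x=k\epsilon_1$. Since $B$ is Lipschitz, (3.2) shows that the term containing $B$ contributes $\epsilon_2^2\Lambda/2$ to $\rho$, within the stated error. Since $H$ is smooth, the Euler–Maclaurin and Taylor formulas show that $\epsilon_1\sum_kH$ is a polynomial of degree at most two in $(\epsilon_1,\epsilon_2)$, up to $O(\epsilon_1^3)$. Its constant term cancels the integral in (3.1).

It remains to find the linear terms. Put $V(y)=y(1-y)b_2(y)$. For smooth $f$ supported in $(0,1)$, expand the identity $\epsilon_2\sum_lW_2\,Ef(X_2)=\int b_2f$ to first order. This gives $\partial_\epsilon W_2(y,0)=-V''(y)/2$. Since $V(0)=0$ and $V'(0)=b_2(0)$,

$$\partial_{\epsilon_2}H(x,0,0)=\frac{b_1(x)}2\Big[\int_0^x(Vg_{yy}-V''g)\,dy-b_2(0)g(x,0)\Big]=-\frac12x(1-x)w(x).$$

So the coefficient of $\epsilon_2$ in $\rho$ is $c/2$. Interchanging the arms gives the same coefficient for $\epsilon_1$. □

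**LEMMA 3.2.** *Under (B), $|u^*|=O(N^{1/4})$. There is a constant $r_0$ such that, with $R_0=2a_1n_1^0+2a_2n_2^0+r_0$ and uniformly for $|u|=O(N^{1/4})$,*

$$R=R_0+\sum_{i=1}^2\frac{a_iu_i^2}{n_i^0}+\frac{a_2}c\Lambda+O\Big(\frac{1+|u|}{\sqrt N}\Big). \tag{3.3}$$

PROOF. By Lemma 3.1 the minimal regret is $O(\sqrt N)$, so $n_i^*\le C\sqrt N$. Suppose that $n_1^*\le\eta\sqrt N$. Since $\rho$ is nonincreasing in each argument, Lemma 3.1 gives $\rho\ge(c+o(1))/(2\eta\sqrt N)$. This is impossible for small $\eta$. The same applies to $n_2^*$, so $n_i^*\asymp\sqrt N$.

In that range $R=\sum_ia_i[n_i+(n_i^0)^2/n_i]+O(1)$, which gives $|u^*|=O(N^{1/4})$. Formula (3.3) follows from Lemma 3.1 by Taylor expansion, using $N/(2(n_2^0)^2)=a_2/c$. □

When $\kappa=p/q$ in lowest terms, attach to each design the integer $j=qm_2-pm_1$. Define

$$\Gamma(j)=\int_0^1w(x)B(jx+q\varphi(x))\,dx,\qquad\tau=\frac{w'(1)-w'(0)}{360}.$$

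**LEMMA 3.3.** *If $\kappa=p/q$, then $\Lambda=\Gamma(j)/q^2+O((1+|j|)/m_1)$. Also $j^2\Gamma(j)\to\tau$ as $|j|\to\infty$.*

PROOF. With $x=k/m_1$ we have $km_2/m_1=kp/q+jx/q$. On each residue class of $k$ modulo $q$, the sum defining $\Lambda$ is a Riemann sum of a function with Lipschitz constant $O(1+|j|)$. The first assertion now follows from the identity $\sum_{r=0}^{q-1}B(t+r/q)=B(qt)/q$.

For the second, substitute $t=x+q\varphi(x)/j$. Since $\varphi(0)=\varphi(1)=0$, this is a diffeomorphism of $[0,1]$ for large $|j|$. It gives $\Gamma(j)=\int_0^1w_j(t)B(jt)\,dt$, where $w_j\to w$ in $C^2$. Two integrations by parts yield

$$\Gamma(j)=\frac1{12j^2}\int_0^1w_j''(t)\,\{jt\}^2(1-\{jt\})^2\,dt. \tag{3.4}$$

The periodic factor has mean $1/30$, and the limit follows. □

Say that $\kappa$ is *of type* $\nu\ge1$ if $\inf_{h\ge1}h^\nu\|h\kappa\|>0$. Quadratic irrationals are of type 1. Almost every number is of every type $\nu>1$.

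**LEMMA 3.4.** *Write $m=m_1$. If $\kappa$ is irrational, then $\Lambda\to0$ as $m\to\infty$ and $m_2/m\to\kappa$. If $\kappa$ is of type $\nu$, and*

$$|m_2-\kappa m|\le D,\qquad m^{(\nu-1)/(3\nu+1)}\le D\le m^{2/3},$$

*then $|\Lambda|\le C(D/m)^{2/(\nu+1)}$.*

PROOF. Put $e(t)=\exp(2\pi it)$, $\kappa'=m_2/m$ and $t_k=k\kappa'+\varphi(k/m)$. We have $B(t)=b_0\sum_{h\ne0}h^{-2}e(ht)$ for a constant $b_0>0$. So

$$\Lambda=b_0\sum_{h\ne0}\frac{S(h)}{h^2},\qquad S(h)=\frac1m\sum_kw(k/m)e(ht_k). \tag{3.5}$$

For $h\ge1$, the first two derivatives of $w\,e(h\varphi)$ are $O(h)$ and $O(h^2)$. Summing by parts twice gives

$$|S(\pm h)|\le C\min\Big\{1,\ \frac1{m\|h\kappa'\|}+\frac{h^2}{m^2\|h\kappa'\|^2}\Big\}. \tag{3.6}$$

The first assertion follows by dominated convergence.

For the second, let $H=\lfloor\eta(m/D)^{1/(\nu+1)}\rfloor$ and $J=H^\nu$. If the constant $\eta$ is small enough, then for $1\le h\le H$,

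$$\|h\kappa'\|\ge c_0h^{-\nu},\qquad\|t_{k+h}-t_k\|\ge c_0/J. \tag{3.7}$$

Indeed, both quantities differ from $\|h\kappa\|$ by $O(hD/m)$. Choose a smooth even function $\chi$ with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Split (3.5) using the weights $1-\chi(h/J)$ and $\chi(h/J)$.

The first part involves $f(t)=\sum_{h\ne0}(1-\chi(h/J))h^{-2}e(ht)$. Its coefficients have absolute sum $O(J^{-1})$, and their second differences have absolute sum $O(J^{-3})$. Hence

$$|f(t)|\le CJ^{-1}(1+J\|t\|)^{-2}.$$

By (3.7), the sum of $|f(t_k)|$ over any $H$ consecutive values of $k$ is $O(1/J)$. This part therefore contributes $O(1/(HJ))=O(H^{-2})$.

In the second part it suffices to consider $1\le h\le2J$. For $h\le H$, the separation in (3.7) gives $\sum\|h\kappa'\|^{-2}\le CJ^2$. Applied on dyadic ranges, it also gives

$$\sum_{h\le H}\frac1{h^2\|h\kappa'\|}\le C\sum_{1\le 2^r\le H}(r+1)2^{r(\nu-2)}\le CH^{\nu-1}.$$

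Divide the remaining $h$ into at most $2J/H$ blocks $(rH,(r+1)H]$, $r\ge1$. Within a block the points $h\kappa'$ are $c_0/J$ apart modulo one. At most one of them is closer than $c_0/(2J)$ to an integer, and its term is $O((rH)^{-2})$. The others satisfy

$$\sum\|h\kappa'\|^{-1}\le CJ\log(2H),\qquad\sum\|h\kappa'\|^{-2}\le CJ^2.$$

Inserting these bounds in (3.6) and summing, we obtain

$$|\Lambda|\le C\big(H^{-2}+H^{\nu-1}/m+H^{3\nu-1}/m^2\big).$$

The lower bound on $D$ gives $H^{\nu+1}\le m$ and $H^{3\nu+1}\le m^2$. Thus $|\Lambda|\le CH^{-2}$. □

The two theorems of this section follow from these lemmas.

**THEOREM 3.1.** *Assume (B), let $\kappa=p/q$ in lowest terms, and put $n^0=n_1^0+n_2^0$.*

*(i) If $\Gamma(j)\le0$ for some integer $j$, then $n_i^*=n_i^0+O(1)$, and $j^*$ minimizes $\Gamma$ for all large $N$.*

*(ii) Otherwise $|j^*|\to\infty$, so $|u^*|\to\infty$. In this case $\tau\ge0$, and*

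$$|j^*|=\Big(\frac{\tau n^0}c\Big)^{1/4}+o(N^{1/8}),\qquad(u_1^*,u_2^*)=\frac{j^*}{p+q}\Big(-\frac qp,\frac pq\Big)+o(N^{1/8}).$$

*In both cases the minimal regret is $R_0+a_2\inf_j\Gamma(j)/(cq^2)+o(1)$.*

PROOF. Put $(e_1,e_2)=(-q/p,p/q)/(p+q)$ and $\hat\jmath=qu_2-pu_1$. The difference $j-\hat\jmath$ is constant. Since $a_1/a_2=p^2/q^2$, Lemmas 3.2 and 3.3 give, after completing the square,

$$R-R_0=\frac{a_2}{q^2}\Big[\frac{\hat\jmath^2}{n^0}+\frac{\Gamma(j)}c\Big]+\sum_i\frac{a_i(u_i-\hat\jmath e_i)^2}{n_i^0}+O\Big(\frac{1+|u|}{\sqrt N}\Big). \tag{3.8}$$

The designs with a given $j$ form a progression with step $(q,p)$. So every integer $j=O(N^{1/4})$ is attained by a design with $u_i=je_i+O(1)$.

In case (i), $\Gamma$ attains its minimum, because it tends to zero. Comparison with such a design at a minimizer gives

$$\frac{|u^*|^2}{\sqrt N}+\Gamma(j^*)-\min\Gamma\le\frac{C(1+|u^*|)}{\sqrt N}.$$

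Hence $u^*$ and $j^*$ are bounded, and eventually $\Gamma(j^*)=\min\Gamma$.

In case (ii), $\tau\ge0$ by Lemma 3.3. For fixed $t>0$, the design above with $j=\lfloor t(n^0)^{1/4}\rfloor$ satisfies

$$(q^2/a_2)\sqrt{n^0}\,(R-R_0)\to t^2+\tau/(ct^2).$$

At the optimum, the upper limit of the left side is therefore at most $2\sqrt{\tau/c}$.

Since $\Gamma>0$, (3.8) gives $|u^*|=O(N^{1/8})$ and $\Gamma(j^*)\to0$. Thus $|j^*|\to\infty$, and the error term in (3.8) is $o(N^{-1/4})$. With $t_N=|j^*|/(n^0)^{1/4}$ we obtain

$$t_N^2+\frac{j^{*2}\Gamma(j^*)}{c\,t_N^2}+c_0N^{-1/4}\sum_i(u_i^*-\hat\jmath^*e_i)^2\le2\sqrt{\tau/c}+o(1).$$

As $j^{*2}\Gamma(j^*)\to\tau$, this forces $t_N\to(\tau/c)^{1/4}$ and makes the third term tend to zero.

The assertion about the regret follows from (3.8) in each case. □

**THEOREM 3.2.** *Assume (B), and let $\kappa$ be irrational.*

*(i) We have $n_i^*=n_i^0+o(N^{1/4})$, and the minimal regret is $R_0+o(1)$.*

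*(ii) If $\kappa$ is of type $\nu$, then $n_i^*=n_i^0+O(N^{(\nu-1)/(4\nu)})$. In particular the error is bounded when $\nu=1$.*

*(iii) For every $\nu>1$ there is a prior satisfying (B), with $\kappa$ of type $\nu$, for which $\limsup|u^*|/N^{(\nu-1)/(4\nu)}>0$.*

PROOF. Use (3.3) to compare the optimum with the design obtained by rounding $(n_1^0,n_2^0)$. For both designs $\Lambda\to0$, which proves (i).

For (ii), put

$$D=C_1\big(|u^*|+N^{(\nu-1)/(6\nu+2)}\big). \tag{3.9}$$

If $C_1$ is large, Lemma 3.4 applies to both designs with this $D$. The comparison gives

$$|u^*|^2\le C\sqrt N\,(D/\sqrt N)^{2/(\nu+1)}.$$

Either $|u^*|\le N^{(\nu-1)/(6\nu+2)}$, which is enough, or $D\le2C_1|u^*|$. In the second case the last inequality gives (ii).

For (iii), give mass $1/2$ to two independent Beta(2,2) variables, and divide the remaining mass between the points $(0,1)$ and $(1,0)$. As the division varies, $\kappa$ covers an interval. By prescribing partial quotients, choose $\kappa$ in this interval with convergent denominators satisfying $q_{r+1}\asymp q_r^\nu$. Then $\kappa$ is of type $\nu$, and $|q\kappa-p|\le Cq^{-\nu}$ for each convergent $p/q$.

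For this prior $\varphi=0$ and $w=18x^2(1-x)^2$. The Fourier coefficients $\hat w(t)$, $t\ne0$, are a fixed negative multiple of $t^{-4}$.

Fix a small $\eta>0$. For each large convergent, choose $m_1,m_2$ with

$$qm_2-pm_1=1,\qquad|m_1-\eta q^{2\nu}|\le q,$$

and choose $N$ with $|n_1^0-m_1|\le1$. This design has $|u|\le C(1+\eta q^{\nu-1})$.

In (3.5), $S(h)$ is the sum of $\hat w(t)$ over $t\equiv-hm_2\pmod{m_1}$. Since $m_1$ and $m_2$ are coprime, $S(h)<0$ unless $m_1$ divides $h$. Also $S(q)\le\hat w(-1)$. Therefore $\Lambda\le-c_0q^{-2}+Cm_1^{-2}$, and (3.3) gives

$$R-R_0\le(C\eta-c_0+o(1))\,q^{-2},$$

with $C,c_0$ independent of $\eta$. Take $\eta<c_0/(2C)$.

At the optimum, the quadratic term and the error term in (3.3) add up to at least $-C/\sqrt N$, which is $o(q^{-2})$. So the optimum has $|\Lambda|\ge c_0q^{-2}$. Lemma 3.4, with $D$ as in (3.9), now gives

$$D\ge c_0q^{\nu-1}\asymp N^{(\nu-1)/(4\nu)}.$$

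The second term of (3.9) is of smaller order, and (iii) follows. □

For independent beta priors with integer parameters, $a_1$ and $a_2$ are rational. So either $\kappa$ is rational and Theorem 3.1 applies, or $\kappa$ is a quadratic irrational and the error is bounded. The exchangeable case has a particularly simple form.

**COROLLARY 3.1.** *Assume (B), and let $\theta_1,\theta_2$ be exchangeable. If $w$ is convex and not affine, then*

$$|n_1^*-n_2^*|\sim\Big[\frac{(w'(1)-w'(0))\,n_1^0}{180\,c}\Big]^{1/4}.$$

*If $w$ is concave, or if $w'(1)<w'(0)$, then $n_i^*=n_i^0+O(1)$.*

PROOF. Here $p=q=1$, $\varphi=0$ and $j=n_2-n_1$. Formula (3.4) holds with $w_j=w$ for every $j\ne0$, and $\Gamma(0)=\frac16\int w>0$. In the convex case $\Gamma>0$ and $\tau>0$, so Theorem 3.1(ii) applies. In the other cases $\Gamma(j)\le0$ for large $|j|$, so Theorem 3.1(i) applies. □

Table 3.1 lists some examples with independent arms. The second row uses $\Gamma(j)=-2/(35j^4)$ for $j\ne0$.

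**Table 3.1**

| Prior of $\theta_1$ | Prior of $\theta_2$ | $\kappa$ | Optimal first stage for large $N$ |
|---|---|---|---|
| Beta(1,1) | Beta(1,1) | $1$ | bounded error |
| Beta(2,2) | Beta(2,2) | $1$ | bounded error, $\lvert n_1^*-n_2^*\rvert=1$ |
| Beta(2,1) | Beta(2,1) | $1$ | $\lvert n_1^*-n_2^*\rvert\sim(N/27)^{1/8}$ |
| Beta(3,1) | Beta(3,1) | $1$ | $\lvert n_1^*-n_2^*\rvert\sim(14/15)^{1/4}N^{1/8}$ |
| Beta(1,2) | Beta(2,1) | $\sqrt{11}$ | bounded error |
| Beta(5,1) | Beta(1,1) | $1/\sqrt{15}$ | bounded error |

## 4. DISCUSSION

One mechanism underlies both sections. A trial gains by making an exact or near tie between the posterior means unlikely. With one known arm, the best sample sizes place the break-even number of successes about halfway between two integers. The continued fraction of $\lambda$ determines how far from $n_0$ it pays to look for such a size. With two unknown arms, the two grids of posterior means should be out of step, and this can require a growing imbalance.

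The results also say what the simple rule costs. By (2.4) and (3.3), rounding the dominant terms of CSB loses only a bounded expected number of successes over the whole patient horizon. With one known arm the loss at the rounded size $n$ is

$$a\sigma^{-2}\big[d(n)^2-\inf_kd(k)^2\big]+o(1).$$

The square-root rule is thus very accurate in expected successes, even when it misses the optimal sample size by a power of $N$.

The results have limitations. Apart from Proposition 2.1, they require more smoothness than the Lipschitz condition of CSB. Condition (B) excludes beta priors with noninteger parameters, although (A) allows them. Theorem 2.1 gives the exact order for each prior and each $\lambda$, whereas Theorem 3.2(ii) is shown to be best possible only over the class of priors of a given type. Designs with more than two stages are not considered.

## REFERENCES

Anscombe, F. J. (1963). Sequential medical trials. *J. Amer. Statist. Assoc.* **58** 365–383.

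Berry, D. A. & Pearson, L. (1985). Optimal designs for clinical trials with dichotomous responses. *Statistics in Medicine* **4** 497–508.

Brown, L. D., Cai, T. T. & DasGupta, A. (2002). Confidence intervals for a binomial proportion and asymptotic expansions. *Ann. Statist.* **30** 160–201.

Canner, P. L. (1970). Selecting one of two treatments when the responses are dichotomous. *J. Amer. Statist. Assoc.* **65** 293–306.

Cheng, Y. (1996). Multistage bandit problems. *J. Statist. Plann. Inference* **53** 153–170.

Cheng, Y., Su, F. & Berry, D. A. Asymptotic optimal group sequential strategies in two-armed bandit problems. Manuscript. (Theorem and formula numbers refer to this text.)

Cheng, Y., Su, F. & Berry, D. A. (2003). Choosing sample size for a clinical trial using decision analysis. *Biometrika* **90** 923–936.

Colton, T. (1963). A model for selecting one of two medical treatments. *J. Amer. Statist. Assoc.* **58** 388–400.

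Elkies, N. D. & McMullen, C. T. (2004). Gaps in $\sqrt n$ mod 1 and ergodic theory. *Duke Math. J.* **123** 95–139.

Gao, Z., Han, Y., Ren, Z. & Zhou, Z. (2019). Batched multi-armed bandits problem. *Advances in Neural Information Processing Systems* **32**.

Guthrie, D. & Johns, M. V. (1959). Bayes acceptance sampling procedures for large lots. *Ann. Math. Statist.* **30** 896–925.

Hald, A. (1967). Asymptotic properties of Bayesian single sampling plans. *J. Roy. Statist. Soc. Ser. B* **29** 162–173.

Hald, A. (1968). Bayesian single sampling attribute plans for continuous prior distributions. *Technometrics* **10** 667–683.

Hardwick, J. & Stout, Q. F. (2002). Optimal few-stage designs. *J. Statist. Plann. Inference* **104** 121–145.

Hardy, G. H. & Wright, E. M. (1979). *An Introduction to the Theory of Numbers*, 5th ed. Oxford University Press.

Marklof, J. (2000). The $n$-point correlations between values of a linear form. *Ergodic Theory Dynam. Systems* **20** 1127–1172.

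Marklof, J. & Strömbergsson, A. (2010). The distribution of free path lengths in the periodic Lorentz gas and related lattice point problems. *Ann. of Math.* **172** 1949–2033.

Perchet, V., Rigollet, P., Chassang, S. & Snowberg, E. (2016). Batched bandit problems. *Ann. Statist.* **44** 660–681.

Sarnak, P. (1981). Asymptotic behavior of periodic orbits of the horocycle flow and Eisenstein series. *Comm. Pure Appl. Math.* **34** 719–739.

Stallard, N., Miller, F., Day, S., Hee, S. W., Madan, J., Zohar, S. & Posch, M. (2017). Determination of the optimal sample size for a clinical trial accounting for the population size. *Biometrical Journal* **59** 609–625.
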